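# Sharp learning-rate thresholds for spurious minima of high-dimensional two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Loureiro and Sarao Mannelli sort the spurious minima of a two-layer ReLU teacher–student model by their number $k$ of anti-aligned units. They transfer this picture to one-pass SGD when the learning rate $\eta$ vanishes. We determine how large $\eta$ can be. We take Gaussian inputs of large dimension $d$, unit readouts, an orthonormal teacher of large width $M$, and a student of the same width. The teacher loses stability at $\eta\approx4/M$. For $1\le k\le M/(\log M)^9$, we prove that the $k$-th family traps SGD up to the sharp threshold
$$\eta=\frac4M\Big[1-(c_*+o(1))\Big(\frac{k}{M^2}\Big)^{1/3}\Big],\qquad c_*^3=\frac{3(\pi^2-4)}{2\pi^4}.$$
The narrow window between this threshold and $4/M$ is of no use from a random start. When $\eta M$ lies in a compact subset of $(8/(\pi-1),8)$, the noise of SGD creates an unspecialised trap that contains no critical point of the loss. With high probability, randomly initialised SGD falls into it and stays for a number of steps exponential in $d$. A bounded number of extra student units does not remove this trap.

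## 1. Introduction

Descriptions of a loss landscape are useful to the extent that training respects them. The learning rate of SGD sets both its speed and its noise, and a common hope is that a large rate dislodges poor minima while good ones stay stable (Kleinberg et al., 2018). Testing this hope requires a model whose poor minima are known.

The two-layer ReLU network with an orthonormal teacher is such a model. Safran and Shamir (2018) proved that it has spurious minima. Huang, Loureiro and Sarao Mannelli (2026), cited below as HLS, arrange these into families indexed by the number of student units that point against their teacher. Their Result 3 carries the description over to SGD if $\eta=o_d(1)$, which removes the noise term from the equations of motion. One might expect this restriction to matter early, since the first family has loss only of order $1/M$.

We keep the noise term and find where the description fails. For large $M$, our **main contributions** are the following.

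- At equal widths, each family with $1\le k\le M/(\log M)^9$ survives until the learning rate is within a fraction $c_*(k/M^2)^{1/3}$ of the stability edge. The constant $c_*\approx0.449$ is sharp, and we find the loss level of each surviving family (Result 2).
- SGD acquires a trap that is absent from the landscape once $\eta M$ exceeds $8/(\pi-1)\approx3.74$, while staying below $8$. This trap captures the standard random initialisation, also with a bounded number of extra units (Result 3).
- At equal widths, every constant learning rate therefore either destabilises the teacher or leaves a trap of positive loss (Corollary 5). These traps hold the discrete algorithm for $e^{\Omega(d)}$ steps (Result 4).

### Further related works

**High-dimensional dynamics.** The equations of motion are due to Biehl and Schwarze (1995) and Saad and Solla (1995). Rigorous limits appear in Goldt et al. (2019) and Ben Arous et al. (2022). For sigmoidal units, the early papers and Biehl et al. (1996) observed that fixed points depend on $\eta$, and that a large rate can sustain a positive loss. The closest ReLU analysis is that of Straat and Biehl (2019). They found the critical rate for one unit, and dropped the noise term for wider networks. We know of no earlier threshold for the spurious families.

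**Spurious minima.** Safran et al. (2021) bounded the Hessian at the teacher and studied the effect of splitting a unit. Arjevani and Field (2021, 2022) constructed symmetric families as series in inverse powers of $M$. The level $(\frac12-\frac2{\pi^2})/M$ for $k=1$ is theirs. Zimmermann et al. (2026) gave a planar teacher with spurious minima under arbitrary overparameterisation. These results concern the loss itself.

**Effects of gradient noise.** The factor $1/\delta$ in Result 2 is the classical misadjustment of the least-mean-squares filter (Widrow et al., 1976). Our threshold comes from the first nonlinear correction to it. Chen et al. (2023) showed that noise can attract SGD to subnetworks that are unstable under gradient flow, and Zhao et al. (2026) study a related discrepancy. In the trap of Result 3 the units remain nearly orthogonal to one another. Oostwal et al. (2021) describe anti-specialised ReLU states in thermal equilibrium.

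## 2. Problem formulation and summary statistics

We divide the weights of HLS by $\sqrt d$, so that the teacher vectors are $e_1,\dots,e_M\in\mathbb R^d$. The student $W$ has rows $w_1,\dots,w_K$, and $d\ge K+M$. For $x\sim\mathcal N(0,I_d)$, set
$$\Delta(x)=\sum_{i=1}^K\mathrm{ReLU}(w_i\cdot x)-\sum_{n=1}^M\mathrm{ReLU}(x_n),\qquad L=\tfrac12\mathbb E\Delta^2 .$$
One-pass SGD draws a fresh $x$ at each step and updates
$$w_i\leftarrow w_i-\frac\eta d\,\Delta(x)H_i\,x,\qquad H_i=1_{\{w_i\cdot x>0\}}. \tag{1}$$

Write $W=(R,W_\perp)$, where $R$ holds the student–teacher overlaps, and let $\Omega=W_\perp W_\perp^\top$. The student–student overlap is $Q=RR^\top+\Omega$. The state space is $\mathcal S=\{(R,\Omega):\Omega\succeq0,\ Q_{ii}>0\}$. In the time $\tau=\eta\cdot\text{steps}/d$, the limit $d\to\infty$ of (1) is
$$\dot R=-\nabla_RL,\qquad \dot\Omega=-(\nabla_\perp L)W_\perp^\top-W_\perp(\nabla_\perp L)^\top+\eta N,\qquad N_{ij}=\mathbb E[\Delta^2H_iH_j]. \tag{2}$$
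These are the SGD equations of HLS, with $N$ collecting their $I_4$ terms. The right-hand sides are continuous functions on $\mathcal S$. Our statements hold for every solution, so uniqueness is not needed.

**Definition (Trap).** *A trap is a nonempty compact set $\mathcal K\subset\mathcal S$ such that every solution of (2) starting in $\mathcal K$ lies in the interior of $\mathcal K$, relative to $\mathcal S$, at all positive times.*

**Result 1 (Stability edge).** *Let $K=M$. The teacher state $(R,\Omega)=(I,0)$ is locally asymptotically stable if $0<\eta<4/(M+2)$, and unstable if $\eta>4/M$.*

We therefore write $\eta=4(1-\delta)/M$, so that $\delta$ is the relative distance to the edge. For $\sigma\in\{\pm1\}^M$ with $k$ negative entries, let $\Sigma=\operatorname{diag}(\sigma)$ and
$$\mathcal B_\sigma=\{\|W-(\Sigma,0)\|_{\rm op}\le(\log M)^{-4}\}.$$
This condition depends only on $(R,\Omega)$. Our $k$ is the parameter $k_1$ of HLS. Define
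$$\Lambda_k=\Big(\frac12-\frac2{\pi^2}\Big)\frac kM,\qquad \delta_k=\Big(\frac{3\Lambda_k}{\pi^2M}\Big)^{1/3}=c_*\Big(\frac k{M^2}\Big)^{1/3}.$$
For $\delta>\delta_k$, let $z\in(1,3)$ be the smaller positive root of
$$z=1+2\Big(\frac{z\,\delta_k}{3\delta}\Big)^{3/2}. \tag{3}$$

**Result 2 (Sharp threshold for each family).** *Fix $\varepsilon\in(0,1)$. Let $K=M\ge M_0(\varepsilon)$, and let $\sigma$ have $k$ negative entries, with $1\le k\le M/(\log M)^9$. Then $\mathcal B_\sigma$ contains a local minimum $W^\sigma$ of $L$ whose loss lies between $(1-\varepsilon)\Lambda_k$ and $(1+\varepsilon)\Lambda_k$. Moreover:*

*(a) If $(1+\varepsilon)\delta_k\le\delta<1$, there is a trap $\mathcal K_\sigma\subset\mathcal B_\sigma$ with $W^\sigma$ in its interior. Every solution in $\mathcal K_\sigma$ satisfies*
$$\frac{\Lambda_k}2\le L\le(z+\varepsilon)\frac{\Lambda_k}\delta,\qquad \liminf_{\tau\to\infty}\frac1\tau\int_0^\tau L\ \ge\ (z-\varepsilon)\frac{\Lambda_k}{\delta}.$$

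*(b) If $0\le\delta\le(1-\varepsilon)\delta_k$, no solution stays in $\mathcal B_\sigma$ forever. In particular, $\mathcal B_\sigma$ contains no fixed point of (2).*

**Result 3 (A trap created by noise).** *Fix an integer $p\ge0$ and a compact interval $\mathcal I\subset(8/(\pi-1),8)$. Let $M\ge M_0(p,\mathcal I)$, $M\le K\le M+p$ and $\eta M\in\mathcal I$. There is a trap $\mathcal P$ on which*
$$MR_{in}=1+O(M^{-1/3})\ \text{ for all }i,n,\qquad \frac LM=\frac{2(\pi-2)}{\pi(8-\eta M)}+O(M^{-1/3}).$$
*It contains no critical point of $L$. Every solution starting at $(R,\Omega)=(0,I)$ is in the interior of $\mathcal P$ at time $\tau_0=(\log M)^2/M$.*

**Result 4 (Finite dimension).** *Fix $K,M,\eta$ as in the relevant result above, and a neighbourhood $\mathcal U$ of its trap. There is $c>0$ such that, for all large $d$, each of the following holds for (1) with probability at least $1-e^{-cd}$.*

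1. *Under Result 2(a), SGD started in $\mathcal K_\sigma$ stays in $\mathcal U$ for $e^{cd}$ steps.*
2. *Under Result 2(b), SGD started in $\mathcal B_\sigma$ leaves it within $d/c$ steps.*
3. *Under Result 3, SGD started from independent $\mathcal N(0,1/d)$ weights stays in $\mathcal U$ from step $\lceil\tau_0d/\eta\rceil$ to step $e^{cd}$.*

## 3. Mechanisms and consequences for optimisation

### 3.1 Origin of the two thresholds

This subsection is an outline. The proofs are in the appendices.

**Noise feeds on the residual loss.** At a spurious minimum, the residual $\Lambda_k$ drives the units out of the teacher's span. This raises the loss, and hence the noise. In a quadratic model the loop closes at $\delta L=\Lambda_k$. The ReLU kink weakens the restoring force by a term of third order in the angles, and the balance near the edge becomes
$$\delta L=\Lambda_k+\frac{2}{3\pi}\frac{L^{3/2}}{\sqrt M}. \tag{4}$$
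This is equation (3), and it has a solution exactly when $\delta\ge\delta_k$.

To resolve (4) for $k=1$, the total noise must be known to relative accuracy $o(M^{-2/3})$. Concentration of the number of active units gives only about $M^{-1/2}$. The exact identity (9) below supplies the missing accuracy.

**Noise suppresses specialisation.** On the unspecialised plateau, noise inflates the student norms. The loss resists with a shrinkage of rate $\eta L/4$, which also acts on the overlaps with the teacher. The teacher amplifies differences between these overlaps at rate $1/(2\pi)$. Shrinkage wins when $\eta M>8/(\pi-1)$.

### 3.2 No stable learning rate is free of traps

**Corollary 5.** *Let $K=M$ be large. For every $\eta>0$, either the teacher is unstable or (2) has a trap on which $L>0$. If $\eta\le4/M$ and some ball $\mathcal B_\sigma$ of Result 2 contains no trap, then Result 3 applies, so randomly initialised SGD fails to specialise in the sense of Result 4.*

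*Proof.* For $\eta M>4$, use Result 1. For $\eta M\le3.8$ we have $\delta\ge0.05$, while $\delta_k\le M^{-1/3}$. Result 2(a) then applies to every admissible $\sigma$. For $\eta M\in[3.8,4]$, use Results 3 and 4. ∎

## 4. Conclusions

For wide, equal-width networks, the hypothesis $\eta=o_d(1)$ is far stronger than is needed for the families with $k\le M/(\log M)^9$ to trap SGD. They persist at any fixed fraction of the critical rate below one, and the lowest families are the last to go. The converse correspondence, from traps to minima, already fails at about $93\%$ of the critical rate.

The results are asymptotic in $M$ and make no claim at the widths simulated by HLS. They do not treat $k$ proportional to $M$, and they do not say where a trajectory goes after leaving $\mathcal B_\sigma$. The probability of reaching each family from a random start at small learning rates remains open.

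## Appendix

Appendix A collects exact identities. Appendix B expands the loss near a sign pattern and proves Result 1. Appendices C, D and E prove Results 2, 3 and 4.

Throughout, $\lambda=\log M$, $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/K$. An unmarked matrix norm is the operator norm. The letter $c$ denotes a positive constant, and $f\lesssim g$ means $f\le O(g)$.

## A. Exact identities

Put
$$a_i=|w_i|,\quad u_i=w_i/a_i,\quad C_{ij}=u_i\cdot u_j,\quad u_{in}=u_i\cdot e_n,\quad h_i=2H_i-1,$$
$$\mu=\sum_ia_i-M,\qquad \ell=\sum_iw_i-\sum_ne_n=(\ell_\parallel,\ell_\perp).$$
Let $\varphi(t)=\sqrt{1-t^2}+t\arcsin t-1=t^2/2+O(t^4)$ and $\beta=\varphi(1)=\pi/2-1$.

We use the standard splitting $\mathrm{ReLU}(t)=(t+|t|)/2$. The Gaussian integrals $I_2$ and $I_3$ of HLS then give
$$L=\frac{|\ell|^2}8+\frac1{4\pi}\Big[\mu^2+\sum_{i,j}a_ia_j\varphi(C_{ij})-2\sum_{i,n}a_i\varphi(u_{in})+\beta M\Big], \tag{5}$$
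$$\nabla_{w_i}L=\frac\ell4+g_i,\qquad g_i=\sum_jA_{ij}w_j-\sum_nB_{in}e_n, \tag{6}$$
where
$$2\pi A_{ij}=\arcsin C_{ij}+1_{\{i=j\}}\frac{S_i}{a_i},\qquad 2\pi B_{in}=\arcsin u_{in},$$
$$S_i=\sum_ja_j\sqrt{1-C_{ij}^2}-\sum_n\sqrt{1-u_{in}^2}.$$
Hence (2) reads
$$\dot R=-\tfrac14\mathbf 1\ell_\parallel^\top-AR+B,\qquad \dot\Omega=-(A+\tfrac14J)\Omega-\Omega(A+\tfrac14J)+\eta N, \tag{7}$$
and the norms obey
$$\dot a_i=-u_i\cdot\nabla_{w_i}L+\eta N_{ii}/(2a_i). \tag{8}$$

**Lemma A.1.** *At every state,*
$$\mathbb E[\Delta^2h_i]=2\,\ell\cdot g_i,\qquad\text{and so}\qquad N_{ii}=L+\ell\cdot g_i. \tag{9}$$

*Proof.* Write $\Delta=\Delta_e+\ell\cdot x/2$, where $\Delta_e$ is even in $x$. Since $h_i$ is odd,
$$\nabla_{w_i}L=\tfrac12\mathbb E[\Delta(1+h_i)x]=\ell/4+\tfrac12\mathbb E[\Delta_eh_ix].$$
For the same reason, $\mathbb E[\Delta^2h_i]=\ell\cdot\mathbb E[\Delta_eh_ix]$. ∎

**Lemma A.2.** *Suppose $K=M$, $a_i\le2$, $\frac12I\preceq C\preceq2I$ and $L\ge M^{-2}$. Then $\mathbb E[\Delta^2(y\cdot h)^2]\lesssim\lambda L|y|^2$ for all $y\in\mathbb R^M$.*

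*Proof.* Let $|y|=1$. Represent the vector $(u_i\cdot x)_i$ as $G/\sqrt2+(C-I/2)^{1/2}G'$, with $G,G'$ independent standard Gaussian vectors. Given $G'$, the signs $h_i$ are independent. The conditional mean of $y\cdot h$ is an odd, $O(1)$-Lipschitz function of $G'$. By Hoeffding's inequality and Gaussian concentration, $y\cdot h$ is $O(1)$-sub-Gaussian.

Split the expectation according to whether $(y\cdot h)^2$ exceeds a large constant times $\lambda$. The lower part is $O(\lambda L)$. Since $\|\Delta\|_{L^4}\lesssim M$, Cauchy–Schwarz bounds the upper part by $M^{-2}$. ∎

## B. Expansion near a sign pattern

Let $K=M$ and $\|W-(\Sigma,0)\|\le r$, with $r$ below a small absolute constant. Write $\Sigma R=I+\Xi$, with rows $e_i+\xi_i$, and let $s_i=\Omega_{ii}^{1/2}$. Define
$$X=\|\Xi\|_F^2,\quad V=\sum_is_i^2,\quad \Gamma=\sum_is_i^3,\quad Y=|\ell_\perp|^2=\mathbf 1^\top\Omega\mathbf 1,\quad \omega=\|\Omega\|,\quad Z^2=X+\omega V,$$
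$$q(\Xi)=\frac1{4\pi}\Big[\beta\sum_i\Xi_{ii}^2+\sum_{i\ne j}\Big(\frac\pi2\Xi_{ij}^2+\Xi_{ij}\Xi_{ji}\Big)\Big],\qquad F=\frac{\mu^2}{4\pi}+\frac{|\ell_\parallel|^2}8,\qquad E=q(\Xi)+F.$$
We will use that $q(\Xi)\asymp X$, that $\|\Omega\|_F^2\le\omega V$, and that $V^{3/2}/\sqrt M\le\Gamma\le rV$.

**Lemma B.1.** *With absolute implied constants,*
$$L=E+\frac{V+Y}8-\frac\Gamma{6\pi}+O\big(rX+\sqrt{X\omega V}+\omega V\big), \tag{10}$$
$$g_i^\parallel=\frac\mu{2\pi}u_i^\parallel+\sigma_i\nabla_{\xi_i}q+\tilde g_i,\qquad \sum_i|\tilde g_i|^2\lesssim r^2X+\omega V, \tag{11}$$
$$A=\frac I4+\frac1{2\pi}\operatorname{diag}\Big(\frac\mu{a_i}-s_i\Big)+\tilde A,\qquad \|\tilde A\|\lesssim r,\quad\|\tilde A\|_F\lesssim Z. \tag{12}$$

*Proof.* Let $G=\Xi\Xi^\top+\Sigma\Omega\Sigma$ and $\rho_i^2=G_{ii}=|\xi_i|^2+s_i^2\le r^2$. Then $\sum_i\rho_i^4\le\|G\|_F^2\lesssim r^2X+\omega V$.

Let $b_i=a_i-1$, and let $\theta_i$ be the angle between $\sigma_iw_i$ and $e_i$. We have
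$$b_i=\Xi_{ii}+O(\rho_i^2),\qquad a_i^2\sin^2\theta_i=\rho_i^2-\Xi_{ii}^2 .$$
For $i\ne j$,
$$t_{ij}:=\sigma_i\sigma_jC_{ij}=\frac{\Xi_{ij}+\Xi_{ji}+G_{ij}}{a_ia_j},\qquad \sigma_iu_{ij}=\frac{\Xi_{ij}}{a_i}.$$
The matrix $t$, with zero diagonal, has $\|t\|\lesssim r$ and $\|t\|_F\lesssim Z$. Thus $\nu_i^2=\sum_{j\ne i}(t_{ij}^2+\Xi_{ij}^2)$ satisfies $\nu_i\lesssim r$ and $\sum_i\nu_i^2\lesssim Z^2$. Also
$$S_i=\mu-b_i-\sin\theta_i+O(\nu_i^2).$$

*Loss.* The diagonal terms in the bracket of (5), including $\beta M$, sum to $\sum_i[\beta b_i^2+2a_i\psi(\theta_i)]$, where
$$\psi(\theta)=\beta-\varphi(\cos\theta)=\frac\pi4\theta^2-\frac13\theta^3+O(\theta^4).$$
The $i$-th summand equals
$$\beta\Xi_{ii}^2+\frac\pi2(\rho_i^2-\Xi_{ii}^2)-\frac23s_i^3+O(r|\xi_i|^2+|\xi_i|s_i^2+s_i^4).$$
The off-diagonal terms give $\sum_{i\ne j}[\frac12(\Xi_{ij}+\Xi_{ji})^2-\Xi_{ij}^2]=\sum_{i\ne j}\Xi_{ij}\Xi_{ji}$, with error $O(rX+\sqrt X\|G\|_F+\|G\|_F^2)$. Cauchy–Schwarz gives (10).

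*Gradient.* By (6),
$$2\pi\sigma_ig_i^\parallel=\frac\pi2\xi_i+\theta_ie_i+S_i\sigma_iu_i^\parallel+\sum_{j\ne i}\Big[\arcsin(t_{ij})(e_j+\xi_j)-\arcsin\Big(\frac{\Xi_{ij}}{a_i}\Big)e_j\Big].$$
The second and third terms together equal $\mu\sigma_iu_i^\parallel-\Xi_{ii}e_i+O(\rho_i^2+\nu_i^2)$. The last sum equals $\sum_{j\ne i}\Xi_{ji}e_j$, with an error whose Frobenius norm over all rows is $O(rZ+\|G\|_F)$. This gives (11).

*The matrix $A$.* The diagonal entries of $\tilde A$ are $O(|\xi_i|+s_i^2+\nu_i^2)$. Its other entries are $\sigma_i\sigma_jt_{ij}/(2\pi)+O(|t_{ij}|^3)$, and the cubic errors have row and column sums $O(r^3)$. This gives (12). ∎

In particular, $L\asymp E+V+Y$ and $L\ge(1-O(r))E$. We also record
$$\sum_i\sigma_iu_i\cdot\xi_i=\sum_i\frac{\Xi_{ii}+|\xi_i|^2}{a_i}=\mu+O(X+V). \tag{13}$$

**Proof of Result 1.** Fix $M$, take $\sigma=\mathbf 1$ and let $r\to0$. Constants in this proof may depend on $M$ and $\eta$. Here $\ell_\parallel=\Xi^\top\mathbf 1$, so (11) and (13) give $\dot X\le-cX+O(V^2)$.

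By (9) and Lemma B.1,
$$\operatorname{tr}N=ML+\ell\cdot\sum_ig_i=\frac{M(V+Y)}8+\frac Y4+O(X)+o(V).$$
Taking the trace in (7) yields
$$\dot V=\Big(\frac{\eta M}8-\frac12\Big)V+\Big(\frac{\eta(M+2)}8-\frac12\Big)Y+O(X)+o(V).$$
Choose a large constant $D$. If $\eta<4/(M+2)$, then $V+DX$ decays exponentially near the teacher. If $\eta>4/M$, then $V-DX$ grows exponentially there whenever it is positive. ∎

## C. The anti-aligned families

Let $r=\lambda^{-4}$ and $\Lambda=\Lambda_k$, so that $1/M\lesssim\Lambda\le\lambda^{-9}$. Limits are taken as $M\to\infty$, uniformly in $k$ and $\delta\in[0,1]$.

### C.1 The local minimum

Let $\iota=(\mathbf 1-\sigma)/2$, so that $\ell_\parallel=\Xi^\top\sigma-2\iota$. Define
$$\Xi^*=\frac2M\sigma\iota^\top-\frac4{\pi M}\iota\sigma^\top-\frac{4k}{\pi M^2}\sigma\sigma^\top,\qquad v=\frac\Lambda k\,\iota .$$
Direct substitution gives $\Xi^{*\top}\sigma=2\iota$ and $\|\nabla q(\Xi^*)-\sigma v^\top\|_F\lesssim\Lambda$. It also gives $\|\Xi^*\|_F^2+\sum_i|\Xi^*_{ii}|\lesssim\Lambda$ and $|v|^2\lesssim\Lambda/M$.

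Hence $q(\Xi^*)=\frac12\langle\nabla q(\Xi^*),\Xi^*\rangle=\Lambda+O(\Lambda^{3/2})$. With $U=\|\Xi-\Xi^*\|_F^2$,
$$q(\Xi)=q(\Xi^*)+v\cdot\ell_\parallel+q(\Xi-\Xi^*)+O(\Lambda\sqrt U).$$
Therefore
$$c(U+F)-O(r\Lambda)\le E-\Lambda\lesssim U+F+r\Lambda. \tag{14}$$
Thus $L\ge(1-O(r))\Lambda$ throughout $\mathcal B_\sigma$, and Lemma A.2 applies there.

Minimise $L$ over the compact set $\{U+V\le\Lambda/\lambda^2\}\subset\mathcal B_\sigma$. Where equality holds in this constraint, (10) and (14) give $L\ge\Lambda+c\Lambda/\lambda^2$.

For comparison, take $\Omega=0$ and $\Xi=\Xi^*+t(I-\sigma\sigma^\top/M)$. Then $\ell_\parallel=0$ and $\mu=t(M-1)+O(\Lambda+Mt^2)$. So $\mu=0$ for some $t=O(\Lambda/M)$, and at that point $L=(1+O(r))\Lambda$.

The minimiser is therefore interior. It is a local minimum $W^\sigma$ with loss $(1+O(r))\Lambda$. There $|\mu|\lesssim\sqrt\Lambda$, so $A\succ0$ by (12). Stationarity gives $(A+J/4)W_\perp=0$, and hence $\Omega=0$.

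### C.2 Evolution of the main quantities

Let $\bar\Omega=\Pi\Omega\Pi$, $\bar\omega=\|\bar\Omega\|$ and $\bar V=\operatorname{tr}\bar\Omega=V-Y/M$. Then $\omega\le2\bar\omega+2Y/M$. Define the error scale
$$\mathcal E=\frac E\lambda+\lambda\omega V+|\mu|V+\frac{\lambda L}M .$$
The remainder in (10) is $O(\mathcal E)$.

**Lemma C.1.** *In $\mathcal B_\sigma$,*
$$\dot F\le-cMF+O(Z^2+L^2/M). \tag{15}$$
*If also $|\mu|\le\lambda^{-3}$, then*
$$\dot Y/M=-Y/2+2(1-\delta)L+O(\mathcal E), \tag{16}$$
$$\dot{\bar V}=-V/2+\Gamma/\pi+2(1-\delta)L+O(\mathcal E), \tag{17}$$
$$\dot{\bar\Omega}_{ii}\le-\bar\Omega_{ii}/2+(2+o(1))L/M+O(\lambda^{-3}\omega), \tag{18}$$
$$\dot{\bar\omega}\le-\bar\omega/3+O(\lambda L/M). \tag{19}$$
*Derivatives of maxima are understood as one-sided derivatives.*

*Proof.* By (11), $|\sum_ig_i^\parallel|\lesssim\sqrt M(|\mu|+Z)$. Hence
$$\dot\ell_\parallel=-\frac M4\ell_\parallel+O\big(\sqrt M(|\mu|+Z)\big).$$
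Next, sum (8) over $i$. The noise contributes $O(L)$, since $N_{ii}\le2L$. By (11) and (12), $\sum_iu_i\cdot g_i=M\mu/(2\pi)+O(\sqrt MZ+V)$. Also $|\sum_iu_i^\parallel|\lesssim\sqrt M$ and $|\sum_iu_i^\perp|\le\sqrt Y+O(\sqrt\omega Z)$. Thus
$$\dot\mu=-\frac M{2\pi}\mu+O\big(\sqrt M(|\ell_\parallel|+Z)+L\big).$$
Young's inequality now gives (15).

For (16) and (17), we first show that
$$|\mathbf 1^\top A\Omega\mathbf 1|+\Big|\ell\cdot\sum_ig_i\Big|\lesssim M\mathcal E. \tag{20}$$
We have $\mathbf 1^\top A\Omega\mathbf 1=Y/4+O(\sqrt{MY\omega}\,\|A-I/4\|)$. By (12), its absolute value is at most a constant times $Y+M\omega(\mu^2+\omega+Z^2)$. This is $O(M\mathcal E)$ because $\omega\le\min(r^2,V)$. The second quantity in (20) differs from the first by $\ell_\parallel\cdot\sum_ig_i^\parallel=O(\sqrt M(F+Z^2))$. This proves (20).

Lemmas A.1 and A.2 now give
$$\operatorname{tr}N=ML+O(M\mathcal E),\qquad \mathbf 1^\top N\mathbf 1=\tfrac14\mathbb E[\Delta^2(M+\mathbf 1\cdot h)^2]=\tfrac12M^2L+O(M^2\mathcal E).$$
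By (12), $\operatorname{tr}(A\Omega)=V/4-\Gamma/(2\pi)+O(\mathcal E)$. Substituting in (7) gives (16) and
$$\dot V=-(V+Y)/2+\Gamma/\pi+4(1-\delta)L+O(\mathcal E).$$
Subtracting (16) gives (17).

Finally, for fixed $y\perp\mathbf 1$ with $|y|\le1$, (7) and (12) give
$$y^\top\dot\Omega y=-\tfrac12y^\top\Omega y+\tfrac\eta4\mathbb E[\Delta^2(y\cdot h)^2]+O(\lambda^{-3}\omega).$$
Taking a top eigenvector of $\bar\Omega$ and using Lemma A.2 gives (19). For $y=\Pi e_i$ we have $y\cdot h=h_i-\mathbf 1\cdot h/M$. The expectation is then at most $(\sqrt{2L}+O(\sqrt{\lambda L/M}))^2$, which gives (18). ∎

### C.3 Construction of the trap

Assume $(1+\varepsilon)\delta_k\le\delta<1$. The function $f(t)=t-1-2(t\delta_k/3\delta)^{3/2}$ vanishes at $z$, and $f'\ge\varepsilon/2$ on $[0,3+\varepsilon]$. Put
$$L_*=(z+\varepsilon)\Lambda/\delta,\qquad \Gamma_*=8L_*^{3/2}/\sqrt M,\qquad \chi=\varepsilon^2/2 .$$
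Then $\Gamma_*\lesssim\Lambda$, and the inequality $f(z+\varepsilon)\ge\chi$ reads
$$\delta L_*\ge(1+\chi)\Lambda+\Gamma_*/(12\pi). \tag{21}$$
Choose $\nu=\nu(\varepsilon)>0$ so small that $((1+\nu)^{3/2}-1)\Gamma_*\le\chi\Lambda$. Define $\mathcal K_\sigma$ by the six conditions
$$U\le\frac\Lambda\lambda,\qquad F\le\frac{\lambda\Lambda}M,\qquad \bar\omega\le\frac{\lambda^2L_*}M,\qquad \max_i\bar\Omega_{ii}\le\frac{4(1+\nu)L_*}M,$$
$$Y\le4(1-\delta)L_*+\chi\Lambda,\qquad \bar V\le V_*:=4(1-\delta)L_*+\frac{2\Gamma_*}\pi+\chi\Lambda .$$

*Sizes on $\mathcal K_\sigma$.* Since $M^{-2/3}\lesssim\delta_k\le M^{-1/3}$, both $L_*/M$ and $L_*^2/M$ are $O(\Lambda M^{-1/3})$. Hence $\mathcal K_\sigma$ is a compact subset of the interior of $\mathcal B_\sigma$. On it we have $|\mu|\le\lambda^{-3}$ and
$$E=(1+o(1))\Lambda,\qquad L\lesssim L_*,\qquad \omega V+|\mu|L_*=o(\Lambda/\lambda),\qquad \mathcal E=o(\Lambda).$$
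Also $s_i\le\bar\Omega_{ii}^{1/2}+\sqrt Y/M$, so $\Gamma\le\Gamma_*+\chi\Lambda+o(\Lambda)$.

The point $W^\sigma$ is stationary for $\eta=0$, so (15) gives $F\lesssim\Lambda/M$ there. It therefore satisfies all six conditions strictly.

*The loss is at most $L_*$.* The function $V/8-V^{3/2}/(6\pi\sqrt M)$ increases on $[0,r^2M]$ and bounds $V/8-\Gamma/(6\pi)$ from above. Moreover $V\le V_*+o(\Lambda)$ and
$$V_*^{3/2}/\sqrt M\ge(1-\delta)^{3/2}\Gamma_*=\Gamma_*-o(\Lambda),$$
because $\delta\Gamma_*\lesssim\delta_k\Lambda$. By (10) and (21),
$$L\le\Lambda+(1-\delta)L_*+\frac{\Gamma_*}{12\pi}+\frac{\chi\Lambda}4+o(\Lambda)\le L_* .$$

*The flow points inward.* We check each condition at a point of $\mathcal K_\sigma$ where it holds with equality.

- For $F$, (15) gives $\dot F\le-c\lambda\Lambda+O(\Lambda)<0$.
- For $\bar\omega$, (19) gives $\dot{\bar\omega}\le(-\lambda^2/3+O(\lambda))L_*/M<0$.
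- For $\bar\Omega_{ii}$, (18) gives a derivative at most $(-2\nu+o(1))L_*/M<0$.
- For $Y$, (16) gives $\dot Y/M\le-\chi\Lambda/2+o(\Lambda)<0$.
- For $\bar V$, (17) gives $\dot{\bar V}\le(1/\pi-1/2)\chi\Lambda+o(\Lambda)<0$.

For $U$, use (11), (13) and $\sum_i\sigma_iu_i\cdot\xi_i^*=O(\Lambda)$, where $\xi_i^*$ is the $i$-th row of $\Xi^*$. They give
$$\tfrac12\dot U=-\tfrac14|\ell_\parallel|^2-v\cdot\ell_\parallel-\frac\mu{2\pi}\big(\mu+O(L_*)\big)-2q(\Xi-\Xi^*)+O\big((\Lambda+r\sqrt X+\sqrt{\omega V})\sqrt U\big).$$
The right-hand side is at most $-cU+o(\Lambda/\lambda)$, which is negative when $U=\Lambda/\lambda$.

So $\mathcal K_\sigma$ is a trap, and the pointwise bounds of Result 2(a) hold on it.

### C.4 Time averages and the converse

Suppose that a solution stays in $\mathcal B_\sigma$ forever. There $X,V,Y\le r^2M$ and $F\lesssim r^2M^2$, so $L^2/M\lesssim r^2MF+r^4M$. By (15), $\dot F\le-cMF+O(r^2M)$. After a finite time $F\lesssim r^2$, and all of Lemma C.1 applies. From then on $E\lesssim r^2M$ and $\mathcal E=o(L)$.

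Let $\langle\cdot\rangle$ be the limit of time averages along an ultrafilter of times tending to infinity, chosen so that $\langle L\rangle$ is the lower limit. This functional is linear and positive. It vanishes on derivatives of bounded Lipschitz functions.

*The errors average to a negligible amount.* By (10) and (16), $\dot Y/M\le-Y/5+O(E+V)$. Multiplying by $Y$ and averaging gives $\langle Y^2\rangle\lesssim\langle E^2+V^2\rangle$. Since $V^2/M\le r\Gamma$, we obtain
$$\langle L^2\rangle/M\lesssim r\langle E+\Gamma\rangle .$$
In the same way, (19) gives $\langle\omega^2\rangle\lesssim\lambda^2\langle L^2\rangle/M^2$. Hence $\langle\omega V\rangle\lesssim\lambda\langle L^2\rangle/M$. Averaging (15) gives $M\langle\mu^2\rangle\lesssim\langle E+\omega V+L^2/M\rangle$. Finally,
$$|\mu|V\lesssim\frac{M\mu^2}\lambda+\frac{\lambda L^2}M,\qquad \frac{\lambda L}M\le\frac{\lambda^3L^2}M+\frac1{\lambda M},\qquad \frac1M\lesssim E.$$
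Together these give
$$\langle\mathcal E\rangle\lesssim\frac{\langle E\rangle}\lambda+\frac{\lambda^3\langle L^2\rangle}M\lesssim\frac{\langle E+\Gamma\rangle}\lambda .$$

*The balance.* Averaging (16) and (17) gives, up to $O(\langle\mathcal E\rangle)$,
$$\langle Y\rangle=4(1-\delta)\langle L\rangle,\qquad \langle V\rangle=4(1-\delta)\langle L\rangle+\frac2\pi\langle\Gamma\rangle .$$
Inserting these in (10), we find
$$\delta\langle L\rangle=(1+o(1))\Big(\langle E\rangle+\frac{\langle\Gamma\rangle}{12\pi}\Big). \tag{22}$$
It follows that $\langle V\rangle=(4+O(\delta))\langle L\rangle$. By Jensen's inequality $\langle\Gamma\rangle\ge\langle V\rangle^{3/2}/\sqrt M$. So for $\delta\le1/\lambda$, (14) and (22) give
$$\delta\langle L\rangle\ge(1-o(1))\Big(\Lambda+\frac2{3\pi}\frac{\langle L\rangle^{3/2}}{\sqrt M}\Big). \tag{23}$$
The minimum over $t>0$ of $\Lambda/t+\frac2{3\pi}\sqrt{t/M}$ is $\delta_k$. Thus (23) forces $\delta\ge(1-o(1))\delta_k$, which proves Result 2(b).

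In case (a) with $\delta\le1/\lambda$, (23) says that $f(\delta\langle L\rangle/\Lambda)\ge-o(1)$. Since $f\le-\chi$ on $[0,z-\varepsilon]$, we get $\langle L\rangle\ge(z-\varepsilon)\Lambda/\delta$. If $\delta>1/\lambda$, then $z=1+o(1)$, and (14) and (22) give the same bound. This completes the proof of Result 2. ∎

## D. The unspecialised trap

Here $K/M=1+O(1/M)$, and constants may depend on $p$ and $\mathcal I$. Put
$$\bar\eta=\eta K,\qquad y_*=\frac{2\bar\eta(\pi-2)}{\pi(8-\bar\eta)},\qquad \alpha_*=\frac{y_*}4 .$$
The assumption on $\mathcal I$ ensures that $\alpha_*-1/(2\pi)$ and $8-\bar\eta$ are bounded below by positive constants. We use the variables
$$\gamma=\Omega\mathbf 1,\qquad y=\frac{\mathbf 1\cdot\gamma}K,\qquad \alpha=\frac{\beta+\mu}{2\pi},\qquad \bar R=\Pi R,\qquad \varrho=\bar R\mathbf 1,$$
and the matrix $\Theta$ with zero diagonal and $\Theta_{ij}=K(\Pi\Omega\Pi)_{ij}+1$ for $i\ne j$. Then
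$$KR_{in}=1+\ell_n+K\bar R_{in},\qquad K\Omega_{ij}=\Theta_{ij}-1+\gamma_i+\gamma_j-y\quad(i\ne j). \tag{24}$$

For a $K\times K$ matrix $P$, let $[P]$ be the larger of $\max_i|P_{ii}|$ and $K\max_{i\ne j}|P_{ij}|$. Then $[PP']\le3[P][P']$, and the rows and columns of $P$ have $\ell^1$ norm at most $2[P]$.

### D.1 Estimates for weakly correlated states

Call a state *$D$-bounded* if $a_i\in[\frac12,2]$, and if $|\mu|$, $K|R_{in}|$ and $K|\Omega_{ij}|$ for $i\ne j$ are all at most $D$. In this subsection constants may depend on $D$. Any two of the $K+M$ student and teacher vectors then have inner product $O(1/M)$. Consequently
$$A_{ii}=\frac{\beta+\mu/a_i}{2\pi}+O(M^{-1}),\qquad A_{ij}=\frac{C_{ij}}{2\pi}+O(M^{-3}),\qquad B_{in}=\frac{R_{in}}{2\pi a_i}+O(M^{-3}). \tag{25}$$
Also $[A]$, $|g_i|$ and $|\ell\cdot w_i|$ are $O(1)$, and $|\ell|\lesssim\sqrt M$. With $b=\max_i|a_i-1|$, formula (5) gives
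$$\eta L=y_*+\frac{\bar\eta}8\Big(y-y_*+\frac{|\ell_\parallel|^2}K\Big)+O(b^2+M^{-1}). \tag{26}$$

**Lemma D.1.** *At a $D$-bounded state, for $i\neq j$,*
$$\mathbb E[\Delta^2h_ih_j]=\frac{4L}\pi C_{ij}+\frac1\pi(\ell\cdot u_i)(\ell\cdot u_j)+O(M^{-1/2}).$$

*Proof.* Write $x=x'+x''$, where $x''$ is the projection on the span of $w_i$ and $w_j$. Every other student or teacher vector $w$ has a projection $w''$ of norm $O(1/M)$, and
$$\mathrm{ReLU}(w\cdot x)=\mathrm{ReLU}(w\cdot x')+\tfrac12\big(1+\operatorname{sgn}(w\cdot x')\big)\,w\cdot x''+\rho_w,$$
$$|\rho_w|\le|w\cdot x''|\,1_{\{|w\cdot x'|\le|w\cdot x''|\}} .$$
Summing with sign $+$ for students and $-$ for teachers gives $\Delta(x)=\Delta(x')+\Phi+\zeta\cdot x''+\rho$, where
$$\Phi=\tfrac12\big(|w_i\cdot x''|+|w_j\cdot x''|+\ell\cdot x''\big),\qquad \zeta=\tfrac12\sum_w\pm\operatorname{sgn}(w\cdot x')\,w'',\qquad \rho=\sum_w\pm\rho_w .$$

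Distinct signs in $\zeta$ have covariance $O(1/M)$, so $\mathbb E|\zeta|^2\lesssim1/M$. Each pair of fields $w\cdot x'$ has a bounded joint density, so $\mathbb E\rho^2\lesssim M\cdot M^{-3}+M^2\cdot M^{-4}\lesssim M^{-2}$. Since $\mathbb E\Phi^2\lesssim1$ and $L\lesssim M$, we have $\mathbb E\Delta(x')^2=2L+O(\sqrt M)$.

Now expand $\Delta^2h_ih_j$. The product $h_ih_j$ is an even function of $x''$ and is independent of $x'$.

- The square of $\Delta(x')$ contributes $(2L+O(\sqrt M))\frac2\pi\arcsin C_{ij}$.
- The square of $\Phi$ contributes $\frac1\pi(\ell\cdot u_i)(\ell\cdot u_j)+O(1/M)$.
- The product $\Delta(x')\Phi$ contributes $O(M^{-1/2})$, because $\mathbb E[\Phi h_ih_j]=O(1/M)$.
- The product $\Delta(x')\,\zeta\cdot x''$ contributes zero, because it is odd in $x''$.

All remaining terms are $O(M^{-1/2})$ by Cauchy–Schwarz. ∎

Lemmas A.1 and D.1 give $N_{ii}=L+O(\sqrt M)$ and $(N\mathbf 1)_i=KL/2+O(M^{3/2})$. Substituting in (7) and (8), we obtain for $n\le M$ and $i\le K$
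$$\dot\ell_n/K=-\ell_n/4+O(M^{-1}), \tag{27}$$
$$\dot\gamma_i/K=-\tfrac14(\gamma_i-y_*)-\big(\tfrac14-\tfrac{\bar\eta}{16}\big)(y-y_*)+\tfrac{\bar\eta}{16K}|\ell_\parallel|^2+O(b^2+M^{-1/2}), \tag{28}$$
$$\dot a_i=\frac{2\eta L-\ell\cdot w_i}{4a_i}-\frac{\beta a_i+\mu}{2\pi}+O(M^{-1/2}),\qquad \ell\cdot w_i=\gamma_i+\sum_n\ell_nR_{in}. \tag{29}$$
Since $|\frac14-\frac{\bar\eta}{16}|<\frac14$ uniformly, the linear part of (28) contracts in the maximum norm.

The $J$ terms in (7) vanish after centring:
$$\dot{\bar R}=\Pi(B-AR),\qquad \Pi\dot\Omega\Pi=\Pi\Big(-A\Omega-\Omega A+\frac\eta4\mathbb E[\Delta^2hh^\top]\Big)\Pi. \tag{30}$$
In particular $\dot a_i$, $K\dot{\bar R}_{in}$ and $\dot\Theta_{ij}$ are all $O(1)$.

### D.2 Invariance

Let $\epsilon=M^{-1/3}$ and
$$d_1=\max_{n\le M}|\ell_n|,\qquad d_2=\max_i|\gamma_i-y_*|,\qquad d_3=\max_{i,j}|a_i-a_j|,\qquad d_4=|\alpha-\alpha_*|,$$
$$d_5=\max_i|\varrho_i|,\qquad d_6=K\max_{i,n}|\bar R_{in}|,\qquad d_7=\max_{i,j}|\Theta_{ij}|.$$
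Set $\mathcal P=\{d_j\le\kappa_j\epsilon\text{ for all }j\}$, with constants $\kappa_j$ chosen below. For large $M$, (24) shows that $\mathcal P$ is compact and $D$-bounded, with $D$ independent of the $\kappa_j$. On $\mathcal P$ we have $b\le d_3+O(1/M)$.

Write $\mathcal O_j$ for a term of size $O(d_1+\dots+d_j)+o(\epsilon)$, where the first implied constant does not depend on the $\kappa$'s. A product of two $d$'s is $o(\epsilon)$.

*The first four variables.* Equations (27) and (28) control $d_1$ and $d_2$. By (26), $2\eta L-\ell\cdot w_i=y_*+\mathcal O_2$. So for $a_i\ge a_j$, (29) gives
$$\dot a_i-\dot a_j\le-\frac\beta{2\pi}(a_i-a_j)+\mathcal O_2 .$$
Summing (29) over $i$ gives $2\pi\dot\alpha/K=-(\alpha-\alpha_*)+\mathcal O_3$.

*The overlaps.* The rows of $\Pi\Omega\Pi$ sum to zero and its diagonal entries are $1+\mathcal O_4$. Hence $(\Theta\mathbf 1)_i/K=\mathcal O_4$. By (24), $KC_{ij}=y_*+\Theta_{ij}+\varrho_i+\varrho_j+\mathcal O_4$ for $i\ne j$. In the norm $[\cdot]$, therefore,
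$$A=\alpha_*I+\frac{y_*J+\Theta+\varrho\mathbf 1^\top+\mathbf 1\varrho^\top}{2\pi K}+\mathcal O_4,\qquad \Omega=\Pi+\frac{y_*J+\Theta}K+\mathcal O_4,\qquad \frac{\Pi\Theta\Pi}K=\frac\Theta K+\mathcal O_4 .$$
Inserting these and (24) in (30) gives
$$K\dot{\bar R}_{in}=-\Big(\alpha_*-\frac1{2\pi}\Big)K\bar R_{in}-\frac{\varrho_i}{2\pi}+\mathcal O_4 .$$
This is where the threshold $8/(\pi-1)$ enters. Summing over $n$ gives $\dot\varrho_i=-\alpha_*\varrho_i+\mathcal O_4$.

*The student correlations.* In the norm $[\cdot]$, the same expansions and Lemma D.1 give
$$\Pi A\Omega\Pi=\alpha_*\Pi+\Big(\alpha_*+\frac1{2\pi}\Big)\frac\Theta K+\mathcal O_6,\qquad \frac\eta4\Pi\,\mathbb E[\Delta^2hh^\top]\,\Pi=2\alpha_*\Pi+\frac{4\alpha_*}\pi\frac\Theta K+\mathcal O_6 .$$
Here we used $\eta L=4\alpha_*+\mathcal O_2$, $\ell\cdot u_i=y_*+\mathcal O_3$ and $\Pi J=0$. By (30),
$$\dot\Theta_{ij}=-\Big(2\alpha_*\Big(1-\frac2\pi\Big)+\frac1\pi\Big)\Theta_{ij}+\mathcal O_6 .$$

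We have shown that each $\dot d_j$ is at most a positive multiple of $-cd_j+\mathcal O_{j-1}$. Take $\kappa_1=1$, and then each $\kappa_j$ large compared with $\kappa_1+\dots+\kappa_{j-1}$. For large $M$ the flow points strictly inward on every face, so $\mathcal P$ is a trap. It is nonempty by D.3 below.

The estimates in Result 3 follow from (24) and (26). There is no critical point in $\mathcal P$, because
$$\ell_\perp\cdot\sum_i\nabla_{w_i}L=\tfrac14K^2y+\mathbf 1^\top A\Omega\mathbf 1=\tfrac14K^2y+O(M)>0 .$$

### D.3 Entry from the standard initialisation

At $(R,\Omega)=(0,I)$ we have $\ell_n=-1$, $\gamma_i=a_i=1$, $\mu=K-M$, $\bar R=0$ and $\Theta=0$. Fix a large $D$. Follow a solution until time $\tau_0=\lambda^2/M$, or until it ceases to be $D$-bounded.

By the bounds after (30), the quantities $b,d_3,d_5,d_6,d_7$ are $O_D(\lambda^2/M)$ on this interval. Summing (29) gives
$$\frac{2\pi}K\dot\alpha=-\alpha+\frac1{4K}\sum_i(2\eta L-\ell\cdot w_i)+O_D(M^{-1/2}).$$
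Together with (27) and (28), this is a triangular system for $(\ell_\parallel,\gamma,\alpha)$. Each block contracts at a rate of order $M$, with errors $O_D(M^{-1/2})$ on that time scale.

For large $M$, these three variables are therefore bounded entrywise by a constant independent of $D$. By (24), so are $|\mu|$, $K|R_{in}|$ and $K|\Omega_{ij}|$ for $i\ne j$. If $D$ exceeds this constant, the solution remains $D$-bounded up to $\tau_0$. At that time $d_1,d_2,d_4\lesssim M^{-1/2}+e^{-c\lambda^2}$. All seven $d_j$ are then $o(\epsilon)$, so the solution is in the interior of $\mathcal P$. This proves Result 3. ∎

## E. Finite input dimension

We use the standard ODE method of stochastic approximation. Fix $K,M,\eta$, a compact set $\mathcal D\subset\mathcal S$, a horizon $\tau_1$ and a tolerance $\rho>0$. One step of (1) changes $R_{in}$ by $-\frac\eta d\Delta H_ix_n$. It changes $\Omega_{ij}$ by
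$$-\frac\eta d\Delta\,\big(H_i\,w_j^\perp\cdot x+H_j\,w_i^\perp\cdot x\big)+\frac{\eta^2}d\Delta^2H_iH_j\frac{|x_\perp|^2}d .$$

Outside an event of probability $e^{-\Omega(d)}$, the ratio $|x_\perp|^2/d$ is within any fixed tolerance of $1$ at all $O(d)$ steps. With this ratio replaced by $1$, each increment is $\eta/d$ times a variable that is uniformly sub-exponential on $\mathcal D$. Its conditional mean is the right-hand side of (2). By the martingale Bernstein inequality, with probability $1-e^{-\Omega(d)}$ the path satisfies the integral form of (2) up to error $\rho$, until time $\tau_1$ or its exit from $\mathcal D$.

The vector field is continuous. By Arzelà–Ascoli, any sequence of such approximate paths with $\rho\to0$ has a subsequence converging uniformly to a solution. We apply this three times.

1. Let $\mathcal K$ be a trap, and let $\mathcal D\subset\mathcal U$ be a compact neighbourhood of it. For small $\rho$, every approximate path from $\mathcal K$ stays in $\mathcal D$ up to time $1$ and ends in $\mathcal K$. Otherwise a limiting solution would violate the definition of a trap. A union bound over $e^{cd}$ successive intervals proves the first claim.

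2. Under Result 2(b), there is a time $\tau_1$ by which every solution has left $\mathcal B_\sigma$. Otherwise a diagonal argument would produce a solution that stays forever. For small $\rho$, no approximate path can stay in $\mathcal B_\sigma$ up to $\tau_1$ either. This proves the second claim.

3. With probability $1-e^{-\Omega(d)}$, the Gaussian initialisation is within $\rho$ of $(0,I)$. Take $\mathcal D$ to be a compact neighbourhood of the $D$-bounded states of D.3. For small $\rho$, the approximate path lies in $\mathcal P$ at time $\tau_0$. The first argument then proves the third claim. ∎
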